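# Ill-posedness cancels at oblique edges: minimax recovery of active regions in high-dimensional functional time series

Claude

*Autonomous unpublished manuscript*

**Abstract.** An additive model for high-dimensional functional time series is interpreted through the regions on which its coefficient surfaces are nonzero. Estimating these surfaces is an ill-posed problem that becomes harder as the curves become smoother. We show that locating their supports need not be. In an autoregression the innovations are as smooth as the predictors, and this cancels the ill-posedness along every edge that is not parallel to the response axis. Regions bounded by such edges are recovered at the same minimax rate as if the surfaces were observed directly in white noise, whatever the polynomial decay of the covariance eigenvalues. We also determine the slower minimax rates caused by vertical edges and by vertical tangents of smooth boundaries. The rates are attained in polynomial time, simultaneously for all pairs of series, without knowledge of the covariance, its decay exponent or the signal strength. The number of series may far exceed the number of time points.

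*Keywords:* edge estimation; high-dimensional functional time series; ill-posed problem; local sparsity; minimax rate

## 1. Introduction

High-dimensional functional time series (HDFTS) record one curve per period for each of many units. Age-specific mortality in the Japanese prefectures is an example. Wang, Guan and Shang (2025) regress each curve of such a panel on all curves of the preceding year, and interpret the fit through the zeros of the coefficient surfaces. Global sparsity says which prefectures matter, and local sparsity says which ages act on which.

They give oracle properties at both levels for the coefficients of a spline on a triangulation, assuming that the eigenvalues of the penalized Gram matrix are bounded below. For infinite-dimensional curves, however, the covariance eigenvalues tend to zero. This leaves open how sharply the active regions can be located.

Local selection with a scalar response has been studied by James et al. (2009), Hall and Hooker (2016), Lin et al. (2017) and Zhu et al. (2026). With a functional response, Centofanti et al. (2020) use a functional lasso, and Xun et al. (2022) estimate a historical lag. Bernardi et al. (2021) prove selection consistency on a fixed spline space with uncorrelated errors. For autoregressions, Guo and Qiao (2023) treat global sparsity, Caponera and Panaretos (2022) give estimation rates, and Mas and Roche (2026) give minimax prediction rates. We know of no minimax rate for the active regions, even for a single series.

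Meanwhile, boundary estimation is well understood for directly observed images (Korostelev and Tsybakov, 1993; see also Tsybakov, 1997). For images seen through a known smoothing operator, the rates deteriorate with the degree of ill-posedness (Goldenshluger and Zeevi, 2006; Proksch et al., 2018).

An autoregression behaves differently. Draw the predictor's argument $u$ horizontally and the response's argument $v$ vertically, and let the covariance eigenvalues decay like $j^{-2a}$. Resolving a width $h$ in $u$ multiplies the noise by $h^{-a}$. A contrast over a height $h$ in $v$ multiplies it by $h^{a}$, because the innovations are smooth. At an edge that is not vertical, such a contrast retains the signal, and the two factors cancel.

We make three contributions. First, we construct an estimator that realizes this cancellation under temporal dependence and unknown covariance. Second, we derive global and local oracle properties with explicit rates. Third, we prove matching lower bounds.

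Suppose that there are $S$ series and $n$ time points, and that a surface grows at least like $\mu h^\kappa$ at depth $h$ inside its support. Put $\alpha_n=\log(nS)/(n\mu^2)$. The rates are as follows.

| Boundary of the active region | Loss | Minimax rate |
|---|---|---|
| Corners allowed, nowhere vertical | distance | $\alpha_n^{1/(2\kappa+2)}$ |
| Corners and vertical edges allowed | distance | $\alpha_n^{1/(2\kappa+2a+1)}$ |
| $C^2$, curved at vertical tangents, $a<\kappa+1$ | distance | $\alpha_n^{1/(2\kappa+a+3/2)}$ |
| The same, $a<\kappa+3/4$ | area | $\alpha_n^{1/(2\kappa+3/2)}$ |

The first and last rates are those of direct observation. All four are sharp up to a power of $\log(nS)$. The first three are sharp up to constants when $S$ is at least a positive power of $n$.

Several ingredients come from earlier work. The interchangeability of coloured noise and ill-posedness is classical (Johnstone, 1999). The autoregressive operator conjugated by the square root of the innovation covariance appears in the Kullback–Leibler formula of Mas and Roche (2026). Direction-dependent visibility of edges is familiar in tomography (Quinto, 1993), as are parabolically scaled windows (Candès and Donoho, 2002). Our algorithm uses forward regression (Wang, 2009; Das and Kempe, 2011), a blockwise form of the decorrelating weights of Deshpande et al. (2018), and the removal of discs from set estimation (Walther, 1997).

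Section 2 describes the model and the algorithm, and Section 3 states the results. Section 4 relates them to triangulations, and Section 5 concludes. Proofs are in the Appendix.

## 2. Model specification and estimation

Let $\mathcal I=[0,1]$ and $\Omega=(0,1)^2$. We observe $X_0,\dots,X_n$ from a stationary centred Gaussian sequence in $L^2(\mathcal I)^S$ satisfying

$$X_{ts}(v)=\sum_{g=1}^S\int_{\mathcal I}\beta_{sg}(u,v)X_{t-1,g}(u)\,du+\epsilon_{ts}(v).\tag{1}$$

The innovations $\epsilon_t$ are identically distributed, centred, Gaussian and independent of the past. The surfaces are continuous on $\mathcal I^2$.

The *active region* $G_{sg}$ is the closure in $\Omega$ of $\{\beta_{sg}\ne0\}$, and $\partial G_{sg}$ is its boundary in $\Omega$. The active predictors of series $s$ form the set $A_s=\{g:G_{sg}\ne\emptyset\}$. The *distance loss* of an estimator is

$$\mathrm{err}(\widehat G)=\max_{s,g}\ \sup\{\operatorname{dist}(x,\partial G_{sg}):x\in\widehat G_{sg}\triangle G_{sg}\},$$

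with $\sup\emptyset=0$ and $\operatorname{dist}(x,\emptyset)=\infty$. The *area loss* is $\max_{s,g}|\widehat G_{sg}\triangle G_{sg}|$.

Write $\|\cdot\|$ for $L^2$ norms and $\mathbb B(x,h)$ for open discs. Extending functions by zero, define

$$\|f\|_b^2=\frac1{2\pi}\int(1+\xi^2)^b|\hat f|^2,\qquad \|\Phi\|_{b,c}^2=\frac1{4\pi^2}\iint(1+\xi_1^2)^b(1+\xi_2^2)^c|\hat\Phi|^2 .$$

For vectors of functions, squared norms are summed over components. An integer $r\ge1$ will serve as an upper bound on the unknown $a$.

### 2.1. Windows and probes

A *cell* is a parallelogram with two vertical sides,

$$Q=\{x_0+(\ell p,\ \theta p+wq):|p|,|q|\le1\},\qquad \ell,w>0,\quad\theta\in\mathbb R.$$

Its *frequency* is $\Lambda=1/\ell+1/w+|\theta|/(\ell w)$.

Fix a smooth function $0\le\chi\le1$ that is positive exactly on $(-1,1)$, with $\chi(0)=1$. Let $\psi_0=\chi$. For real $|j|>2$, let $\psi_j(q)=\chi(q)+\pi_j(q)\chi(q-j)$. Here $\pi_j$ is the unique polynomial of degree less than $r$ for which $\int q^i\psi_j(q)\,dq=0$ for $0\le i<r$.

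A *window* is the function $\Phi=\chi(p)\psi_{d/w}(q)$ in the coordinates $(p,q)$ of a cell. It is *single* if $d=0$ and *twin* if $|d|>2w$. A twin window is supported on $Q$ and its vertical translate $Q+(0,d)$. Let $\mathcal W$ consist of the windows supported in $\Omega$ with $\Lambda\le N:=\lceil\sqrt n\rceil$ and with all parameters $x_0,\ell,w,\theta,d$ on the grid of mesh $1/n$. Then $|\mathcal W|\le n^7$.

A *probe* is a candidate piece of the null region. Given a small constant $0<\rho\le1/10$, we use one of two families. *Triangular probes* are the open triangles in $\Omega$ with inradius at least $\rho$. *Round probes* are the sets $\mathbb B(o,\rho)\cap\Omega$ with $o\in\Omega$.

### 2.2. Estimation algorithm

Let $V$ be the space of piecewise polynomials of degree less than $r$ on $N$ equal subintervals of $\mathcal I$, and let $P$ be the $L^2$ projection onto $V$. On surfaces, $P$ acts in $u$. For $A\subset\{1,\dots,S\}$, let $V_A\subset V^S$ consist of the vectors whose components outside $A$ vanish.

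Put $J=4(r+1)$, $m=\lfloor n/(J+1)\rfloor$ and $k=\min\{S,\lceil n^{1/4}\rceil\}$. Divide time into blocks $T_j=\{jm+1,\dots,(j+1)m\}$, $0\le j\le J$. For each target $s$, proceed as follows.

**Step 1 (screening).** On $T_0$, regress $X_{ts}(\cdot)$ on the $PX_{t-1,g}$. Starting from the empty set, add the predictor that most reduces the integrated residual sum of squares. Stop after $k$ additions, and call the resulting set $\widehat A_s$.

**Step 2 (surfaces).** Let $Z_t$ be the projection of $X_{t-1}$ onto $V_{\widehat A_s}$. On this space define

$$\widehat\Gamma_j=\frac1m\sum_{t\in T_j}Z_t\otimes Z_t,\qquad\Theta=\widehat\Gamma_0^{-1},\qquad R_0=I,\qquad R_j=R_{j-1}(I-\Theta\widehat\Gamma_j),$$

using a pseudoinverse if necessary. For $t\in T_j$ with $j\ge1$, put $W_t=m^{-1}R_{j-1}\Theta Z_t$, which is determined before time $t$. Summing over these $t$, set

$$\widehat\beta_{sg}(u,v)=\sum_t W_{tg}(u)X_{ts}(v).$$

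**Step 3 (scanning).** For $g\in\widehat A_s$ and a test function $\Phi$, let $F_{g\Phi}f\in V_{\widehat A_s}$ have $g$th component $P\int\Phi(\cdot,v)f(v)\,dv$ and all other components zero. Put

$$\widehat\sigma_{sg}^2(\Phi)=m^{-2}\sum_{t\in T_0}\langle F_{g\Phi}X_{ts},\Theta F_{g\Phi}X_{ts}\rangle,$$

and put $\widehat\sigma_{sg}=0$ for $g\notin\widehat A_s$. *Flag* a window $\Phi\in\mathcal W$ if

$$|\langle\widehat\beta_{sg},\Phi\rangle|>\tau_{sg}(\Phi):=\sqrt{\log(nS)}\,\{8\widehat\sigma_{sg}(\Phi)+n^{-1/2}\|\Phi\|\}.$$

**Step 4 (regions).** *Accept* a probe if it contains the support of no flagged window. Let $\widehat G_{sg}$ be the complement in $\Omega$ of the union of the accepted probes.

Apart from the choice of probe family, the only inputs are $r$ and $\rho$. Counting integrals as elementary operations, Steps 1–3 take time polynomial in $n$ and $S$. Deciding whether a point lies in $\widehat G_{sg}$ is a semialgebraic feasibility problem with a bounded number of unknowns, so it also takes polynomial time (Basu et al., 2006).

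## 3. Theoretical results

Fix $a\in(1/2,r]$, $\kappa\ge1$ and $K\ge1$. Positive constants $c$ and $C$ depend only on $a,r,\kappa,K,\rho,\chi$. All statements hold for $n$ larger than such a constant.

**Assumption 1.** For all $f$ and all finite sequences $(f_t)$ in $L^2(\mathcal I)^S$,

$$\operatorname{Var}\langle\epsilon_t,f\rangle\ge K^{-1}\|f\|_{-a}^2,\qquad \operatorname{Var}\sum_t\langle X_t,f_t\rangle\le K\sum_t\|f_t\|_{-a}^2 .$$

**Assumption 2.** For every $s$, the weak derivatives satisfy $\sum_g\int_\Omega(\partial_u\beta_{sg})^2\le K$.

**Assumption 3.** For every $x\in G_{sg}$ and $0<h\le\rho$, the set $\mathbb B(x,h)\cap\Omega$ contains a disc of radius $\rho h$ on which $|\beta_{sg}|\ge\mu h^\kappa$.

**Assumption 4.** $\log S\le\sqrt n$ and $n^{-1/9}\le\mu\le1$.

Assumption 1 gives covariance eigenvalues of order $j^{-2a}$ and permits dependence across series. It holds if the innovation covariance is bounded above and below by multiples of that of independent Matérn processes with spectral density $(1+\xi^2)^{-a}$, and the powers of the autoregressive operator have uniformly summable norms on $H^a(\mathcal I)^S$. No eigenvalue gaps or irrepresentability conditions are needed. Assumption 3 is a minimum signal condition that allows sign changes. Global sparsity follows from the other conditions; see (A.3).

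**Theorem 1.** *Under Assumptions 1–4, fix any family of at most $n^7$ functions in $C_c^\infty(\Omega)$. With probability at least $1-3/n$, we have $A_s\subset\widehat A_s$ for all $s$, and for all $s,g$ and all $\Phi$ in the family,*

$$|\langle\widehat\beta_{sg}-\beta_{sg},\Phi\rangle|\le8\widehat\sigma_{sg}(\Phi)\sqrt{\log(nS)}+\frac{C\|\Phi\|_{a,0}}{\sqrt n\,N^a},\qquad \widehat\sigma_{sg}(\Phi)\le\frac{C\|\Phi\|_{a,-a}}{\sqrt n}.$$

The norm $\|\cdot\|_{a,-a}$ loses $a$ derivatives in $u$ and gains $a$ derivatives in $v$. For windows it has a geometric form.

**Lemma 1.** *Every window supported in $\Omega$ satisfies $\|\Phi\|_{a,0}\le C\Lambda^a\|\Phi\|$. A single window with $\ell=w=h$ and $\theta=0$ satisfies $\|\Phi\|+\|\Phi\|_{a,-a}\le Ch^{3/2-a}$. A twin window with $|d|\le Cw$ satisfies*

$$\|\Phi\|+\|\Phi\|_{a,-a}\le C\sqrt{\ell w}\,(\Lambda w)^a,\qquad \Lambda w=1+\frac{w+|\theta|}{\ell}.$$

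For a twin window, the noise amplification is therefore governed by the ratio of the cell's height to its width, whatever the size of the cell. To use this we need conditions on the shapes of the regions, imposed for all $s,g$.

**Assumption 5 (angular regions).** The set $\Omega\setminus G_{sg}$ is a union of triangular probes.

**Assumption 6 (oblique boundaries).** Let $y\in\partial G_{sg}$, $0<h\le\rho$ and $\mathbb B(y,h)\subset\Omega$. Then $\mathbb B(y,h)$ contains two discs of radius $\rho h$ with centres on a common vertical line, such that $|\beta_{sg}|\ge\mu h^\kappa$ on one and $\beta_{sg}=0$ on the other.

**Theorem 2 (global and local oracle properties).** *Use triangular probes. Under Assumptions 1–5, with probability at least $1-3/n$,*

$$\widehat G_{sg}\subset G_{sg}\quad\text{and}\quad\{g:\widehat G_{sg}\ne\emptyset\}=A_s\qquad\text{for all }s,g,\tag{2}$$

*and $\mathrm{err}(\widehat G)\le C\alpha_n^{1/(2\kappa+2a+1)}$. If Assumption 6 also holds, then on the same event*

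$$\mathrm{err}(\widehat G)\le C\alpha_n^{1/(2\kappa+2)}.$$

A smooth closed boundary necessarily has vertical tangents. For such a boundary, let $\nu=(\nu_1,\nu_2)$ be the inward unit normal and put $\vartheta=|\nu_2|$. This is the sine of the angle between the tangent and the vertical.

**Assumption 7 (round regions).** Every nonempty $G_{sg}$ lies at distance at least $2\rho$ from the sides of $\Omega$ and has a $C^2$ boundary. At each boundary point there are two tangent open discs of radius $2\rho$, one inside and one outside the region, and $\vartheta+|\text{curvature}|\ge\rho$. Moreover, $|\beta_{sg}(x)|\ge\mu\operatorname{dist}(x,\partial G_{sg})^\kappa$ for $x\in G_{sg}$ within distance $\rho$ of the boundary.

**Theorem 3 (resolution along a smooth boundary).** *Use round probes. Under Assumptions 1–4 and 7, with probability at least $1-3/n$, property (2) holds, and every misclassified point at distance $h$ from its nearest boundary point $y$ satisfies*

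$$h^{2\kappa+3/2}\{\vartheta(y)+\sqrt h\}^{2a}\le C\alpha_n.\tag{3}$$

*Consequently $\mathrm{err}(\widehat G)\le C\alpha_n^{1/(2\kappa+a+3/2)}$. If $a<\kappa+3/4$, the area loss is at most $C\alpha_n^{1/(2\kappa+3/2)}$.*

For the converse, let $\mathcal P_{\rm ang}$, $\mathcal P_{\rm obl}$ and $\mathcal P_{\rm rnd}$ be the models satisfying Assumptions 1–3 together with, respectively, Assumption 5, Assumptions 5–6, and Assumption 7. Put $\underline\alpha_n=\log S/(n\mu^2)$.

**Theorem 4 (lower bounds).** *Let $S\ge2$ and let Assumption 4 hold. Let $K$ be sufficiently large and $\rho$ sufficiently small, depending only on $a,r,\kappa$. For each item below and every estimator, some model in the stated class makes the inequality hold with probability at least $2/5$.*

1. *On $\mathcal P_{\rm obl}$, $\mathrm{err}\ge c\,\underline\alpha_n^{1/(2\kappa+2)}$.*
2. *On $\mathcal P_{\rm ang}$, $\mathrm{err}\ge c\,\underline\alpha_n^{1/(2\kappa+2a+1)}$.*
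3. *On $\mathcal P_{\rm rnd}$ with $a<\kappa+1$, $\mathrm{err}\ge c\,\underline\alpha_n^{1/(2\kappa+a+3/2)}$.*
4. *On $\mathcal P_{\rm rnd}$ with $a<\kappa+1$, the area loss is at least $c(n\mu^2)^{-1/(2\kappa+3/2)}$.*
5. *On $\mathcal P_{\rm obl}$, even restricted to surfaces with $\kappa$-Hölder norm at most $C\mu$, an estimator $\widetilde\beta$ of the surfaces has $\max_{s,g}\|\widetilde\beta_{sg}-\beta_{sg}\|_\infty\ge c\mu\,\underline\alpha_n^{\kappa/(2\kappa+2a+1)}$.*

*These bounds hold even if the innovation covariance and the sets $A_s$ are known.*

Item 5 separates selection from estimation. Thresholding an estimated surface at its uniform error can guarantee only the slow rate of item 2. Theorem 2 follows the surface down to amplitudes polynomially smaller than the best attainable uniform error.

The proofs also apply when each surface is observed directly in white noise of level $n^{-1/2}$, with the $L^2$ norm replacing $\|\cdot\|_{a,-a}$ and $\|\cdot\|_{-a,a}$. They then give the exponent $1/(2\kappa+2)$ for oblique regions and $1/(2\kappa+3/2)$ for round ones. In this sense the first and last rates of the table are those of direct observation.

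The restriction $a<\kappa+1$ for round regions is natural. The kernel $(R^2-|x-x_0|^2)_+^\kappa$ sends a constant curve to a multiple of $\{R^2-(v-v_0)^2\}_+^{\kappa+1/2}$, which belongs to $H^a$ only in that range.

## 4. Splines over triangulations

A continuous spline of degree $\kappa$ on a fixed triangulation satisfies Assumptions 3 and 5 for some $\mu$ and $\rho$. Indeed, by equivalence of norms on polynomials, every disc of radius $h\le1$ contains a disc of comparable radius on which a given nonzero polynomial piece exceeds $ch^\kappa$ in absolute value. Assumption 6 also holds if no edge between an active and a null triangle is vertical.

The theorems also allow the mesh to become finer with $n$. Suppose Assumptions 1–6 hold and each region is a union of triangles from a shape-regular, quasi-uniform mesh with $L$ triangles. Declare a triangle active if its incentre lies in $\widehat G_{sg}$. By Theorem 2, all $S^2L$ decisions are correct with probability at least $1-3/n$ whenever $L\le c\alpha_n^{-1/(\kappa+1)}$.

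For example, take $\kappa=1$. The minimax rate for oblique edges is $\alpha_n^{1/4}$ for every $a$. With vertical edges it is $\alpha_n^{1/7}$ when $a=2$ and $\alpha_n^{1/11}$ when $a=4$.

## 5. Conclusion

The accuracy of a local interpretation depends on the direction of the boundary being interpreted. In the mortality example, a cutoff on the difference between predictor age and response age is an oblique edge, and it can be located at the direct rate. A cutoff on predictor age alone is a vertical edge, and it carries the full cost of ill-posedness.

Our results assume Gaussian, fully observed curves of a common smoothness. Measurement error would roughen the noise and limit the cancellation. Determining the sampling density needed to preserve it is a natural next question. We have not optimized constants or studied finite-sample performance.

## Appendix

### Preliminaries

Since $\epsilon_t$ is independent of $X_t-\epsilon_t$, Assumption 1 gives

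$$K^{-1}\|f\|_{-a}^2\le\operatorname{Var}\langle\epsilon_t,f\rangle\le\operatorname{Var}\langle X_t,f\rangle\le K\|f\|_{-a}^2.\tag{A.1}$$

Summing over an orthonormal basis gives $\mathbb E\|X_{ts}\|^2\le K(2\pi)^{-1}\int(1+\xi^2)^{-a}d\xi\le C$. Applying (A.1) to the real and imaginary parts of the Fourier transform of $\Phi$ in $u$ gives

$$\mathbb E\Big\|\int\Phi(\cdot,v)X_{ts}(v)\,dv\Big\|_a^2\le K\|\Phi\|_{a,-a}^2.\tag{A.2}$$

By (1) and (A.1), $\sum_g\|\beta_{sg}\|_{-a,0}^2\le K\,\mathbb E\|X_{ts}\|^2$. For $g\in A_s$, test $\beta_{sg}$ against a smooth bump on a disc supplied by Assumption 3 with $h=\rho$. This yields

$$\|\beta_{sg}\|_{-a,0}\ge c\mu\quad(g\in A_s),\qquad |A_s|\le C\mu^{-2}\le Cn^{2/9}.\tag{A.3}$$

The standard approximation bounds are $\|(I-P)\phi\|_{L^2(\mathcal I)}\le CN^{-a}\|\phi\|_a$ and $\|(I-P)f\|\le CN^{-1}\|f'\|_{L^2(\mathcal I)}$. Since $\langle(I-P)f,\phi\rangle=\langle(I-P)f,(I-P)\phi\rangle$, duality and Assumption 2 give

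$$\sum_g\|(I-P)\beta_{sg}\|_{-a,0}^2\le CN^{-2-2a}.\tag{A.4}$$

For a given $s$, put $b(v)=(P\beta_{sg}(\cdot,v))_g$ and write

$$X_{ts}(v)=Y^\circ_t(v)+\omega_t(v)+\epsilon_{ts}(v),\qquad Y_t^\circ(v)=\langle X_{t-1},b(v)\rangle.$$

Then $\mathbb E\|\omega_t\|^2\le CN^{-2-2a}$ and $\mathbb E\|Y_t^\circ\|^2\le C$.

Finally, let $M$ be a sum of conditionally centred Gaussian increments with total conditional variance $\langle M\rangle$. The exponential martingale gives

$$\mathbb P(|M|>x,\ \langle M\rangle\le y)\le2e^{-x^2/(2y)}.\tag{A.5}$$

**Lemma 2.** *Let $F$ be a bounded linear map from $L^2(\mathcal I)^S$ to a Hilbert space, and put $\bar q=\mathbb E\|FX_t\|^2$. For a sum over $m$ consecutive times and $0<\eta\le1$,*

$$\mathbb P\Big(\Big|m^{-1}\sum_t\|FX_t\|^2-\bar q\Big|>\eta\bar q\Big)\le2e^{-cm\eta^2}.$$

*Proof.* The argument follows Basu and Michailidis (2015). The covariance of the Gaussian vector $(FX_t)_t$ has trace $m\bar q$. Its norm is at most $K^2\bar q$, because

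$$\operatorname{Var}\sum_t\langle FX_t,y_t\rangle\le K\sum_t\|F^*y_t\|_{-a}^2\le K^2\sum_t\operatorname{Var}\langle FX_t,y_t\rangle\le K^2\bar q\sum_t\|y_t\|^2.$$

A sum of independent $\chi_1^2$ variables with weights $\lambda_i\ge0$ deviates from its mean by more than $2\|\lambda\|_2\sqrt x+2\|\lambda\|_\infty x$ with probability at most $2e^{-x}$ (Laurent and Massart, 2000). Take $x=cm\eta^2$. ∎

Let $\Gamma_A$ be the covariance of the projection of $X_{t-1}$ onto $V_A$, and let $\widehat\Gamma_{A,j}$ be its empirical version on $T_j$. Take a $1/4$-net of the $\Gamma_A$-unit sphere for each $|A|\le2k$. By Assumption 4, these nets contain at most $(S+1)^{2k}9^{2krN}\le\exp(Cn^{3/4})$ points in total.

By Lemma 2, there is therefore an event $\mathcal E$ of probability $1-o(1/n)$ on which, for all such $A$ and all $j,s$,

$$\|\Gamma_A^{-1/2}\widehat\Gamma_{A,j}\Gamma_A^{-1/2}-I\|_{\rm op}\le Cn^{-1/8},\qquad \frac1m\sum_{T_j}\|\omega_t\|^2\le CN^{-2-2a},\qquad\frac1m\sum_{T_j}\|X_{ts}\|^2\le C.\tag{A.6}$$

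**Lemma 3.** *With probability $1-o(1/n)$, $A_s\subset\widehat A_s$ for all $s$.*

*Proof.* We may assume $k<S$ and $A_s\ne\emptyset$. Then $|A_s|\le k$ by (A.3). For scalars or curves indexed by $T_0$, write $|Y|_m^2=m^{-1}\sum\|Y_t\|^2$. Let $\Pi_A$ project $\mathbb R^m$ onto $\{(\langle X_{t-1},f\rangle)_t:f\in V_A\}$. It acts on curves pointwise in $v$.

*The noise.* Expand $\epsilon_{ts}=\sum_i\lambda_i^{1/2}\zeta_{ti}e_i$ in its covariance eigenbasis. The $\zeta_{ti}$ are standard normal and $\sum\lambda_i\le C$. Put $U_i=1_{\mathcal E}\,m\max_{|A|\le2k}|\Pi_A\zeta_{\cdot i}|_m^2$.

For a net point $f$, the martingale $\sum_t\zeta_{ti}\langle X_{t-1},f\rangle$ has conditional variance at most $2m$ on $\mathcal E$. Thus (A.5) gives $\mathbb P\{U_i>C(n^{3/4}+x)\}\le e^{-x}$, and hence $\mathbb Ee^{U_i/(2C)}\le2e^{n^{3/4}/2}$. By convexity, the same moment bound holds for $\sum\lambda_iU_i/\sum\lambda_i$. Markov's inequality and (A.6) now show that, with probability $1-o(1/n)$,

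$$\max_s\max_{|A|\le2k}|\Pi_A(\omega+\epsilon_{\cdot s})|_m^2\le Cn^{-1/4}.\tag{A.7}$$

*The greedy steps.* On $\mathcal E$, the form $\langle f,\widehat\Gamma_{A,0}f\rangle$ lies between $(2K)^{-1}\|f\|_{-a}^2$ and $2K\|f\|_{-a}^2$. Cauchy–Schwarz therefore gives $|\Pi_Ae|_m^2\le4K^2\sum_{g\in A}|\Pi_{\{g\}}e|_m^2$ for every $e$ and $|A|\le2k$.

Let $Y=(X_{ts})_{t\in T_0}$ and $\mathrm{RSS}(A)=|Y-\Pi_AY|_m^2$. If $A$ is the current set and $e=Y-\Pi_AY$, then

$$\mathrm{RSS}(A)-\mathrm{RSS}(A_s)\le|\Pi_{A\cup A_s}e|_m^2\le4K^2\sum_{g\in A_s\setminus A}|\Pi_{\{g\}}e|_m^2 .$$

Adding $g$ reduces the RSS by at least $|\Pi_{\{g\}}e|_m^2$. Hence

$$\mathrm{RSS}(\widehat A_s)-\mathrm{RSS}(A_s)\le C\exp\{-k/(4K^2|A_s|)\}\le n^{-1/4}.$$

*Conclusion.* Let $A'=\widehat A_s\cup A_s$. Both $\Pi_{A'}$ and $\Pi_{A_s}$ fix $Y^\circ$, so (A.7) gives $\mathrm{RSS}(A_s)-\mathrm{RSS}(A')\le Cn^{-1/4}$. Thus $|(\Pi_{A'}-\Pi_{\widehat A_s})Y|_m^2\le Cn^{-1/4}$. Using (A.7) again,

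$$|Y^\circ-\Pi_{\widehat A_s}Y^\circ|_m^2\le Cn^{-1/4}.$$

If some $g\in A_s$ were omitted, the left side would be at least $(2K)^{-1}\|P\beta_{sg}\|_{-a,0}^2$. By (A.3) and (A.4) this is at least $cn^{-2/9}$, a contradiction. ∎

### Proof of Theorem 1

Work on $\mathcal E$ and the event of Lemma 3. The claim is trivial for $g\notin\widehat A_s$, so let $g\in\widehat A_s$. Write $\Gamma=\Gamma_{\widehat A_s}$ and $F=F_{g\Phi}$.

By (A.6), $\|\Gamma^{1/2}R_j\Gamma^{-1/2}\|_{\rm op}\le(Cn^{-1/8})^j$. Also $\sum_{t\in T_j}W_t\otimes W_t=m^{-1}R_{j-1}\Theta\widehat\Gamma_j\Theta R_{j-1}^*$. Summing over $j$ gives

$$\sum_t\langle W_t,f\rangle^2\le\frac2m\|\Gamma^{-1/2}f\|^2\qquad(f\in V_{\widehat A_s}).\tag{A.8}$$

If the only nonzero component of $f$ is $f_g=P\phi$, then (A.1) gives

$$\|\Gamma^{-1/2}f\|=\sup_{0\ne f'\in V_{\widehat A_s}}\frac{\langle\phi,f'_g\rangle}{\langle f',\Gamma f'\rangle^{1/2}}\le\sqrt K\,\|\phi\|_a.\tag{A.9}$$

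The identity $R_{j-1}\Theta\widehat\Gamma_j=R_{j-1}-R_j$ telescopes to $\sum_tW_t\langle Z_t,f\rangle=(I-R_J)f$. Let $\phi_v$ have $g$th component $P\Phi(\cdot,v)$ and all others zero. Then

$$\begin{aligned}\langle\widehat\beta_{sg}-\beta_{sg},\Phi\rangle={}&-\langle(I-P)\beta_{sg},\Phi\rangle-\int\langle R_Jb(v),\phi_v\rangle\,dv\\&+\int\sum_t\langle W_t,\phi_v\rangle\omega_t(v)\,dv+\sum_t\langle W_t,F\epsilon_{ts}\rangle .\end{aligned}$$

Each of the first three terms is bounded in absolute value by $CN^{-1-a}\|\Phi\|_{a,0}$:

- For the first, use (A.4).
- For the second, use (A.9), the bound $\int\|\Gamma^{1/2}b(v)\|^2dv=\mathbb E\|Y_t^\circ\|^2\le C$, and $n^{-J/8}=n^{-(r+1)/2}$.
- For the third, use Cauchy–Schwarz with (A.6), (A.8) and (A.9).

Call the last term $M$. Let $\sigma^2=m^{-1}\mathbb E\|\Gamma^{-1/2}FX_{ts}\|^2$, with the selected set held fixed. By (A.2) and (A.9), $\sigma^2\le K^2\|\Phi\|_{a,-a}^2/m$.

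There are at most $\exp(Cn^{3/4})$ choices of the selected set and of $s,g,\Phi$. Lemma 2 and (A.6) therefore give $\sigma^2/2\le\widehat\sigma_{sg}^2(\Phi)\le2\sigma^2$ for all of them, with probability $1-o(1/n)$. This proves the bound on $\widehat\sigma_{sg}$.

The increments of $M$ are conditionally centred Gaussian. By (A.8) and (A.1), $\langle M\rangle\le2\sigma^2\le4\widehat\sigma_{sg}^2(\Phi)$ on the events above. Apply (A.5) conditionally on the data up to time $m$, which determine $\widehat\sigma_{sg}$:

$$\mathbb P\big\{|M|>8\widehat\sigma_{sg}(\Phi)\sqrt{\log(nS)},\ \langle M\rangle\le4\widehat\sigma_{sg}^2(\Phi)\big\}\le2(nS)^{-8}.$$

The union over $s,g,\Phi$ has probability at most $2/n$. ∎

### Proof of Lemma 1

Hölder's inequality gives, for $j\in\{0,1\}$,

$$\|\Phi\|_{a,-ja}\le\|\Phi\|^{1-a/r}\|\Phi\|_{r,-jr}^{a/r},\tag{A.10}$$

and likewise with the two variables exchanged.

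In cell coordinates, $\partial_u=\ell^{-1}\partial_p-\theta(\ell w)^{-1}\partial_q$ and $\partial_v=w^{-1}\partial_q$. On each of its cells, $\Phi$ is a translate of an element of a fixed finite-dimensional space of smooth functions of $(p,q)$. Thus $\|\Phi\|_{r,0}\le C\Lambda^r\|\Phi\|$, and (A.10) proves the first claim.

The second claim follows from $\|\chi(\cdot/h)\|_a\le Ch^{1/2-a}$ and $\|\chi(\cdot/h)\|_{-a}\le C\|\chi(\cdot/h)\|_{L^1}\le Ch$, together with $\|\Phi\|\le Ch$ and $a>1/2$.

For a twin window, the vanishing moments give $\psi_{d/w}=\Psi^{(r)}$ with $\Psi$ compactly supported. The support and derivatives of $\Psi$ are bounded uniformly for $|d|\le Cw$. Hence $\Phi=w^r\partial_v^r\{\chi(p)\Psi(q)\}$, and

$$\|\Phi\|_{r,-r}\le w^r\|\chi(p)\Psi(q)\|_{r,0}\le C(\Lambda w)^r\sqrt{\ell w}.$$

Since $\|\Phi\|\le C\sqrt{\ell w}$, (A.10) completes the proof. ∎

### Proof of Theorem 2

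In this proof and the next, we work on the event of Theorem 1 for the family $\mathcal W$ and drop the indices $s,g$. Assumption 4 gives $1/n\le\alpha_n\le2n^{-5/18}$.

**Lemma 4.** *Every probe disjoint from $G$ is accepted. An accepted probe $D$ has the following properties.*

*(i) If $\mathbb B(y,h)\subset D$ with $y\in G$ and $h\le\rho$, then $h^{2\kappa+2a+1}\le C\alpha_n$.*

*(ii) Suppose $D$ contains a cell $Q$ with $\Lambda\le N/4$ on which $|\beta|\ge\mu b_0>0$, and a translate $Q+(0,d)$ with $|d|\le4w/\rho$ on which $\beta=0$. Then $b_0^2\ell w\le C\alpha_n(\Lambda w)^{2a}$.*

*Proof.* Theorem 1 and the first part of Lemma 1 give $|\langle\widehat\beta-\beta,\Phi\rangle|\le\tau(\Phi)$ for all $\Phi\in\mathcal W$. A window whose support misses $G$ is therefore not flagged. A window of $\mathcal W$ supported in $D$ satisfies

$$|\langle\beta,\Phi\rangle|\le2\tau(\Phi)\le C\mu\sqrt{\alpha_n}\,(\|\Phi\|+\|\Phi\|_{a,-a}).\tag{A.11}$$

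For (ii), halve $\ell,w,\theta$ and round all parameters to the grid. Rounding changes the coordinates $(p,q)$ by $O(\Lambda/n)=O(n^{-1/2})$. The new cells thus lie inside the old ones and have frequency at most $3\Lambda$. They are disjoint, so they carry a twin window $\Phi\in\mathcal W$. Since $\beta$ has constant sign on the first cell and vanishes on the second, $|\langle\beta,\Phi\rangle|\ge c\mu b_0\ell w$. Now apply (A.11) and Lemma 1.

For (i), the claim is immediate if $h<16/(\rho N)$, because $\alpha_n\ge1/n$. Otherwise Assumption 3 supplies a square in $D$, of half-side $\rho h/2$ and frequency at most $N/4$, on which $|\beta|\ge\mu h^\kappa$. Round it in the same way and use a single window. Then (A.11) gives $h^{\kappa+2}\le C\sqrt{\alpha_n}\,h^{3/2-a}$. ∎

Assumption 5 and Lemma 4 give $\widehat G\subset G$. Let $x\in G\setminus\widehat G$. Then $x$ lies in an accepted triangle $D$ containing a disc $\mathbb B(o,\rho)$. Lemma 4(i) and $\alpha_n\to0$ imply $o\notin G$. The segment from $x$ to $o$ therefore contains a point $y\in\partial G$.

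Put $\delta=\operatorname{dist}(x,\partial G)$, which we may assume positive. Write $y=x+t(o-x)$, so that $t\ge\delta/2$. By convexity, $\mathbb B(y,h)\subset D$ for $h=\rho\delta/2$. Lemma 4(i) gives $\delta^{2\kappa+2a+1}\le C\alpha_n$.

Under Assumption 6, inscribe squares of half-side $\rho h/2$ in the two discs supplied at $(y,h)$. These squares have $\Lambda w=2$. If $h\ge16/(\rho N)$, Lemma 4(ii) with $b_0=h^\kappa$ gives $h^{2\kappa+2}\le C\alpha_n$. Otherwise the same bound follows from $\alpha_n\ge1/n$.

Finally, by Assumption 3 a nonempty $G$ contains a point at distance at least $\rho^2$ from $\partial G$. By the bound just proved, that point belongs to $\widehat G$. This proves (2). ∎

### Proof of Theorem 3

The outer tangent discs show that $\Omega\setminus G$ is a union of round probes, so $\widehat G\subset G$. Assume $G\ne\emptyset$, and let $\mathsf d$ be the signed distance to $\partial G$, positive inside. For $y,y'\in\partial G$ and any $z$,

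$$|\mathsf d(z)-\langle z-y,\nu(y)\rangle|\le\frac{|z-y|^2}{4\rho},\qquad|\nu(y)-\nu(y')|\le\frac{|y-y'|}{2\rho}.\tag{A.12}$$

The first bound follows by comparing $\mathsf d$ with the signed distances to the two tangent circles at $y$. For the second, disjointness of inner and outer discs gives $|2\rho\{\nu(y)+\nu(y')\}\pm(y-y')|^2\ge16\rho^2$. Add these two inequalities.

*Penetration of a probe.* Let $x\in G$ lie in an accepted probe $D$. Because of the margin in Assumption 7, $D$ is a full disc $\mathbb B(o,\rho)$. As before, $o\notin G$. Let $y$ be a point of $G$ nearest to $o$, and write $o=y-(\rho-\delta)\nu(y)$ with $\delta>0$. Since $\mathbb B(y,\delta)\subset D$, Lemma 4(i) gives $\delta\le\rho/2$. For any $z$,

$$|z-o|^2=|z-y|^2+2(\rho-\delta)\langle z-y,\nu(y)\rangle+(\rho-\delta)^2.$$

Combining this identity with (A.12) yields $|x-y|^2\le4\rho\delta$ and

$$\{z:|z-y|\le\sqrt{\rho\delta}/2,\ \mathsf d(z)\le\delta/2\}\subset D.\tag{A.13}$$

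The segment from $o$ to $x$ meets $\partial G$ at distance at least $\rho-\delta$ from $o$, so $\mathsf d(x)\le\delta$. By (A.12), $\vartheta\le\vartheta(y)+C\sqrt\delta$ at the boundary point nearest to $x$. To prove (3), it thus suffices to show

$$\delta^{2\kappa+3/2}\{\vartheta(y)+\sqrt\delta\}^{2a}\le C\alpha_n.\tag{A.14}$$

*Choice of cells.* Wherever $\vartheta<\rho/2$, the curvature is at least $\rho/2$ in absolute value. There $\nu_2$ is monotone in arc length, with derivative at least $\rho/4$ in absolute value. Let $y'$ maximize $\vartheta$ on an arc of length $\sqrt{\rho\delta}/4$ starting at $y$. It follows that

$$\vartheta':=\vartheta(y')\ge c\{\vartheta(y)+\sqrt\delta\}.$$

Let $e$ be the unit tangent at $y'$ with first coordinate $\vartheta'$. For a small constant $\eta>0$, put $w=\eta\delta/\vartheta'$ and

$$Q_\pm=\{y'+\eta\sqrt\delta\,p\,e+(0,w(q\pm2)):|p|,|q|\le1\}.$$

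For $z\in Q_\pm$ we have $|z-y'|\le C\eta\sqrt\delta$. The quantity $\langle z-y',\nu(y')\rangle$ has absolute value in $[\eta\delta,3\eta\delta]$, with opposite signs on the two cells. By (A.12), it differs from $\mathsf d(z)$ by at most $C\eta^2\delta$.

For small $\eta$, therefore, $\eta\delta/2\le\mathsf d\le\delta/2$ on one cell and $\mathsf d<0$ on the other. Both cells lie in $D$ by (A.13). They satisfy

$$\ell=\eta\sqrt\delta\,\vartheta',\qquad\ell w=\eta^2\delta^{3/2},\qquad\Lambda w\le C/\vartheta',\qquad\Lambda\le C/\delta.$$

If $\Lambda\le N/4$, Lemma 4(ii) with $b_0=(\eta\delta/2)^\kappa$ gives (A.14). Otherwise $\delta\le C/N$, and (A.14) follows from $\alpha_n\ge1/n$. This proves (3) and the bound on $\mathrm{err}$. Property (2) follows as in Theorem 2.

*Area.* The map $(y,h)\mapsto y+h\nu(y)$ is injective for $0\le h\le\rho$, with Jacobian between $1/2$ and $3/2$. Hence $\partial G$ has length at most $C$, and (3) gives

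$$|G\setminus\widehat G|\le C\alpha_n^{1/(2\kappa+3/2)}\int_{\partial G}\vartheta^{-2a/(2\kappa+3/2)}.$$

On each maximal arc where $\vartheta<\rho/2$, the function $\nu_2$ crosses $(-\rho/2,\rho/2)$ monotonically, at a speed between $\rho/4$ and $1/(2\rho)$. There are thus at most $C$ such arcs. The integral is bounded when $2a<2\kappa+3/2$. ∎

### Proof of Theorem 4

We use the following form of Fano's inequality. If $M\ge1$ and $\mathrm{KL}(\mathbb P_j,\mathbb P_0)\le\log(M+1)/200$ for $1\le j\le M$, then every rule for choosing among $\mathbb P_0,\dots,\mathbb P_M$ errs with probability at least $2/5$ under one of them. For $M\ge2$ this follows from Theorem 2.5 of Tsybakov (2009), and for $M=1$ from Pinsker's inequality.

*The models.* Take independent Matérn innovations, so that $\operatorname{Var}\langle\epsilon_t,f\rangle=\|f\|_{-a}^2$. Let only the surfaces $\beta_{2i,2i-1}$, $i\le\lfloor S/2\rfloor$, be nonzero. The autoregressive operator $B$ then satisfies $B^2=0$, so $X_t=\epsilon_t+B\epsilon_{t-1}$ is stationary.

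Assumption 1 holds if $\|B^*f\|_{-a}\le C\|f\|_{-a}$. By duality, this means that the kernels define uniformly bounded operators on $H^a(\mathcal I)$. By Cauchy–Schwarz, a bound on $\|\beta\|_{-a,a}$ is sufficient.

Condition on the odd series at times $-1,\dots,n$. The even series are then independent Gaussian shifts, and the Cameron–Martin norm is at most $\|\cdot\|_a$. As in (A.2), adding $\Delta$ to one surface therefore costs

$$\mathrm{KL}\le\tfrac12(n+1)\|\Delta\|_{-a,a}^2.\tag{A.15}$$

*Base surfaces.* We use three surfaces $\beta^0$. Each equals $(u-\gamma_0(v))_+^\kappa$ near the part of its boundary that will be moved.

In Case I, let $\gamma_0(v)=1/4+v/2$. In Case II, let $\gamma_0=1/2$. In both cases, put $\beta^0=(u-\gamma_0(v))_+^\kappa$ on all of $\Omega$. The operator sends $f$ to

$$(1-x)^{\kappa+1}\int_0^1t^\kappa f(x+t(1-x))\,dt\qquad\text{evaluated at }x=\gamma_0(v).$$

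The $j$th derivative of $f(x+t(1-x))$ in $x$ has $L^2$ norm at most $(1-t)^{j-1/2}\|f^{(j)}\|$, which is integrable in $t$. In Case I the operator is thus bounded on $L^2(\mathcal I)$ and $H^r(\mathcal I)$, and hence on $H^a(\mathcal I)$ by interpolation. In Case II it maps $L^2(\mathcal I)$ boundedly to the constants.

In Case III, the region is the disc of radius $1/4$ centred at $x_c=(1/2,1/2)$. Let its left and right arcs be $u=\gamma_0(v)$ and $u=\bar\gamma(v)$. Put

$$\beta^0=\varpi^\kappa\,(1/16-|x-x_c|^2)_+^\kappa,$$

where $\varpi$ is smooth, positive, and equal to $1/(\bar\gamma(v)-u)$ near the part $|v-1/2|\le3/16$ of the left arc.

The Bessel formula shows that the Fourier transform of the radial factor is $O((1+|\xi|)^{-\kappa-3/2})$. Multiplication by a smooth function preserves this bound. Thus, for $a<\kappa+1$,

$$\|\beta^0\|_{-a,a}^2\le C\int(1+\xi_1^2)^{-a}d\xi_1\int(1+\xi_2^2)^{a-\kappa-3/2}d\xi_2<\infty.$$

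*Moving the boundary.* Let $\varphi$ be smooth, equal to $1$ on $(-\infty,1]$ and to $0$ on $[2,\infty)$. For a small fixed $\eta>0$, define

$$\Xi_0(p,q)=\frac{\varphi(p)\{(p+\eta\chi(q))_+^{\kappa+r}-p_+^{\kappa+r}\}}{(\kappa+1)\cdots(\kappa+r)}.$$

This function is compactly supported, and its derivatives of order $r$ are Lipschitz. For a small depth $\delta$ and a length $\lambda$, put

$$\Xi(u,v)=\delta^{\kappa+r}\,\Xi_0\Big(\frac{u-\gamma_0(v)}\delta,\frac{v-v_0}\lambda\Big),\qquad\Delta=\partial_u^r\Xi,\qquad\gamma_1(v)=\gamma_0(v)-\eta\delta\chi\Big(\frac{v-v_0}\lambda\Big).$$

For $p\le1$, $\partial_p^r\Xi_0=(p+\eta\chi(q))_+^\kappa-p_+^\kappa$. For $p\ge1$, $|\partial_p^r\Xi_0|\le C\eta\le1/2$. Consequently, throughout $\Omega$ in Cases I and II, and near the chosen arc in Case III,

$$c(u-\gamma_1(v))_+^\kappa\le\beta^0+\Delta\le C(u-\gamma_1(v))_+^\kappa.\tag{A.16}$$

Suppose $\Lambda_*\ge1/\lambda\ge1$ and $|\gamma_0^{(j)}|\le C\delta\Lambda_*^j$ for $1\le j\le r$ on $|v-v_0|\le\lambda$. The chain rule gives

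$$\|\Delta\|_{-r,r}\le\|\Xi\|_{0,r}\le C\delta^{\kappa+r}\Lambda_*^r\sqrt{\delta\lambda}.$$

Also $\|\Delta\|\le C\delta^\kappa\sqrt{\delta\lambda}$. By (A.10), $\|\Delta\|_{-a,a}^2\le C\delta^{2\kappa+1}\lambda(\delta\Lambda_*)^{2a}$.

Take $v_0=1/2$ in Cases I and II. In Case III, take $|v_0-1/2|\le1/8$ and put $\vartheta_0=4|v_0-1/2|$. We obtain the following bounds.

| Case | $\lambda$ | $\Lambda_*$ | Bound on $\lVert\Delta\rVert_{-a,a}^2$ |
|---|---|---|---|
| I | $\delta$ | $1/\delta$ | $C\delta^{2\kappa+2}$ |
| II | $1/4$ | $4$ | $C\delta^{2\kappa+2a+1}$ |
| III | $\sqrt\delta$ | $(\vartheta_0+\sqrt\delta)/\delta$ | $C\delta^{2\kappa+3/2}(\vartheta_0+\sqrt\delta)^{2a}$ |

*Membership in the classes.* Multiply $\beta^0$ and $\beta^0+\Delta$ by $C_0\mu$, for a large constant $C_0$. Assumption 1 follows from the bounds above. Assumption 2 holds because $|\partial_u\Delta|\le C\delta^{\kappa-1}\le C$.

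In Cases I and II the regions have the form $\{u\ge\gamma(v)\}$, with $1/4\le\gamma\le3/4$ and $|\gamma'|\le3/4$. Each null point lies in a null triangle based on the side $u=0$, with base and height at least $1/8$. This gives Assumption 5.

For Assumption 3, move from $x$ by $h/2$ to the right (to the left if $u>7/8$) and by $h/4$ towards the line $v=1/2$. Then apply (A.16) on the disc of radius $h/16$ around the new point. In Case I we also have $\gamma'\ge1/4$, so discs centred at $y\pm(0,h/2)$ verify Assumption 6.

In Case III, $|\gamma_1'-\gamma_0'|\le C\sqrt\delta$ and $|\gamma_1''-\gamma_0''|\le C\eta$. The regions are thus convex, with curvature in $[2,8]$, and Blaschke's rolling theorem supplies the tangent discs. By (A.16) and the form of $\beta^0$, the surfaces are at least $cC_0\mu\,\mathsf d^\kappa$ throughout their supports. Assumptions 3 and 7 follow.

*Items 1–3.* Use Cases I–III respectively, with $v_0=1/2$, and let $M=\lfloor S/2\rfloor$. Under $\mathbb P_0$ every pair carries the base surface. Under $\mathbb P_j$ only pair $j$ is perturbed.

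Choose $\delta$ so that the bound in the table is a sufficiently small multiple of $\underline\alpha_n$. Since $\log(M+1)\ge\frac12\log S$, (A.15) verifies the condition of Fano's inequality. The point $(\gamma_0(v_0)-\eta\delta/2,v_0)$ is null for the base surface and active for the perturbed one. It lies at distance at least $c\delta$ from both boundaries. An estimator with $\mathrm{err}<c\delta$ would therefore identify $j$.

*Item 4.* In Case III, place $H\asymp\delta^{-1/2}$ perturbations with disjoint ranges of $v$ on one surface. Any subset of them gives a model in $\mathcal P_{\rm rnd}$. The squared norms $\|\Delta\|^2$ and $\|\Xi\|_{0,r}^2$ add over disjoint supports. The divergence from the base model is thus at most $Cn\mu^2H\delta^{2\kappa+3/2}$.

The Varshamov–Gilbert bound (Tsybakov, 2009, Lemma 2.9) gives $M\ge2^{H/8}$ subsets at Hamming distance at least $H/8$ from each other and from the empty set. Each perturbation adds area of order $\delta^{3/2}$, so the corresponding regions differ pairwise in area at least $c\delta$. Apply Fano's inequality with $\delta=c(n\mu^2)^{-1/(2\kappa+3/2)}$.

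*Item 5.* Use the base surface of Case I and the perturbation of Case II, translated to $\gamma_0=7/8$. This perturbation is supported where $\beta^0\ge16^{-\kappa}$, so the model remains in $\mathcal P_{\rm obl}$. Both $\beta^0$ and $\Delta$ have bounded $\kappa$-Hölder norm, and $\|\Delta\|_\infty\ge(\eta\delta)^\kappa$. The testing argument of item 2 gives the claim. ∎
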